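\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\O{\mathcal O}
\def\H{\mathcal H}
\def\D{\mathcal D}
\def\T{\mathcal T}
\def\W{\mathcal W}
\def\eps{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{The critical blow-up exponent of the low-regret follower for a degenerate parabolic equation with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Stackelberg strategy for a one-dimensional, weakly degenerate parabolic equation with unknown initial state. Djomegne, Kenne and Foko Tiomela bounded the low-regret follower uniformly in the regret parameter $\gamma$ when the leader acts inside the follower's region. We determine how far this inclusion can be relaxed, for a nonnegative time-independent potential and when the follower's control and observation sets are intersecting intervals. The uniform bound holds if and only if the leader avoids the uncontrolled part of the observation set and its mirror image for the metric given by the diffusion. Otherwise the follower is $O(\gamma^{-\theta/2})$ for every $\theta>\nu$, and for every $\theta<\nu$ this fails for some leader. The exponent $\nu$ is an explicit harmonic measure in a right isosceles triangle.
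\end{abstract}

\section{Introduction}

Let $\Omega=(0,1)$ and $T>0$. For $E\subset\Omega$ we write $E_T=(0,T)\times E$, and $\chi_E$ is the characteristic function of $E$. Given nonempty open sets $\omega,\O,\O_d\subset\Omega$, we consider
\begin{equation}\label{eq}
\left\{\begin{array}{rcll}
y_t-(k(x)y_x)_x+a_0y&=&v\chi_\O+h\chi_\omega&\text{in }\Omega_T,\\
y(t,0)=y(t,1)&=&0&\text{on }(0,T),\\
y(0,\cdot)&=&g&\text{in }\Omega.
\end{array}\right.
\end{equation}
The datum $g\in L^2(\Omega)$ is unknown. The leader announces $h\in L^2(\omega_T)$, and the follower answers with $v\in L^2(\O_T)$. For a target $z_d\in L^2((\O_d)_T)$ and $\mu>0$, the cost of the follower is
\[
J(h;v,g)=\|y-z_d\|^2_{L^2((\O_d)_T)}+\mu\|v\|^2_{L^2(\O_T)}.
\]
For $\gamma>0$, the \emph{low-regret control} $v^\gamma$ is the unique solution of
\begin{equation}\label{low}
\inf_{v\in L^2(\O_T)}\ \sup_{g\in L^2(\Omega)}\big[J(h;v,g)-J(0;0,g)-\gamma\|g\|^2\big].
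\end{equation}
A \emph{no-regret control} is a solution of \eqref{low} with $\gamma=0$ and finite value. Norms without subscript are $L^2$ norms over the domain of the function.

Both low-regret control \cite{L92} and hierarchic control \cite{L94} are due to J.-L.~Lions. They were combined for the heat equation in \cite{FMN}, for a population model in \cite{MKD}, and for \eqref{eq} by Djomegne, Kenne and Foko Tiomela \cite{DKF}. Under the assumption $\omega\varsubsetneq\O$, Theorem 1.1 of \cite{DKF} gives
\begin{equation}\label{unif}
\|v^\gamma\|\le C\big(\|z_d\|+\|h\|\big)\qquad\text{for all }\gamma>0,\ h,\ z_d.
\end{equation}
This estimate is what allows one to let $\gamma\to0$. It is proved by testing with $v=-h$, so the proof gives nothing once $\omega\not\subset\O$.

The question is related to insensitizing controls, because the regret is bounded in $g$ exactly when $v$ insensitizes $\|y\|^2_{L^2((\O_d)_T)}$ in presence of the source $h$. For the heat equation with $\O\cap\O_d\ne\emptyset$, de Teresa \cite{dT} constructed such controls for sources that decay exponentially as $t\to0$. A general leader has no such decay. De Teresa and Zuazua \cite{dTZ} showed that, for nonzero initial data, the answer depends on the geometry and may be negative. For insensitization with respect to the domain, Ervedoza, Lissy and Privat \cite{ELP} treat arbitrary sources when the control region covers the connected boundary of the observation set, and give a counterexample when the whole domain is observed. We know of no earlier sharp condition on the support of the source, and of no rate in $\gamma$ when \eqref{unif} fails. We therefore address two problems.

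\begin{problem}\label{pb1}
Find all the sets $\omega$ for which \eqref{unif} holds.
\end{problem}

\begin{problem}\label{pb2}
For the other sets $\omega$, find the critical power of $\gamma$ that is lost in \eqref{unif}.
\end{problem}

\subsection{Main results}

\begin{assumption}\label{hyp}
\begin{enumerate}
\item Either $k\equiv1$, or $k$ is weakly degenerate as in \cite{DKF}: $k\in C([0,1])\cap C^1((0,1])$, $k(0)=0$, $k>0$ on $(0,1]$, and $xk'\le\alpha k$ for some $\alpha\in[0,1)$.
\item The potential $a_0\in L^\infty(\Omega)$ is nonnegative and independent of $t$.
\item The sets $\O$ and $\O_d=(c,c')$ are intervals, and $I=\O\cap\O_d=(b,b')$ is nonempty.
\end{enumerate}
\end{assumption}

Distances are measured by
\[
r(x)=\int_0^xk^{-1/2},\qquad d(x,x')=|r(x)-r(x')|.
\]
We set $Z=Z_-\cup Z_+$, where
\[
Z_-=\{x\in\Omega:d(x,c)<d(b,c)\},\qquad Z_+=\{x\in\Omega:d(x,c')<d(b',c')\}.
\]
Thus $Z_-$ is obtained by doubling the uncontrolled piece $(c,b)$ of $\O_d$ across $c$. It is empty if $b=c$. Our first result answers Problem \ref{pb1}.

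\begin{theorem}\label{th1}
Under Assumption \ref{hyp}, for any $T,\mu>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\omega\cap Z=\emptyset$;
\item[(ii)] the estimate \eqref{unif} holds;
\item[(iii)] a no-regret control exists for every $h\in L^2(\omega_T)$ and every $z_d$.
\end{enumerate}
\end{theorem}

Let $\H$ be the bounded harmonic function on the triangle $\{(r,\sigma):\sigma>0,\ |r|+\sigma<1\}$ which equals $1$ on the base and $0$ on the two other sides. We put
\[
\nu_-=\H\left(\frac{d(0,c)}{d(0,b)},\frac{d(\omega\cap Z_-,\O_d)}{d(0,b)}\right),\qquad
\nu_+=\H\left(\frac{d(1,c')}{d(1,b')},\frac{d(\omega\cap Z_+,\O_d)}{d(1,b')}\right),
\]
with the convention $\nu_\pm=0$ if $\omega\cap Z_\pm=\emptyset$. Our second result answers Problem \ref{pb2}.

\begin{theorem}\label{th2}
Let Assumption \ref{hyp} hold, let $T,\mu>0$, and suppose that $\omega\cap Z\neq\emptyset$. Set $\nu=\max(\nu_-,\nu_+)\in(0,1]$.
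\begin{enumerate}
\item[(a)] If $\theta>\nu$ or $\theta=1$, there is $C$ such that
\[
\|v^\gamma\|\le C\big(\|z_d\|+\gamma^{-\theta/2}\|h\|\big)\qquad\text{for all }\gamma\in(0,1],\ h,\ z_d.
\]
\item[(b)] If $0\le\theta<\nu$, there is an interval $E\Subset\omega$ such that, for the leader $h=\chi_E$ and every $z_d$,
\[
\limsup_{\gamma\to0}\gamma^{\theta/2}\|v^\gamma\|=+\infty.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent does not depend on $T$, $\mu$ or $a_0$. As an example, take $k\equiv1$, $\O_d=(0.4,0.8)$, $\O=(0.6,0.9)$ and $\omega=(0,a)$. Then $Z=(0.2,0.6)$. The estimate \eqref{unif} holds exactly when $a\le0.2$, although $\omega$ and $\O$ are then disjoint. As $a$ runs through $(0.2,0.4]$, the exponent $\nu$ takes every value in $(0,1]$. For $k=x^\alpha$, distances are computed in the variable $x^{1-\alpha/2}$.
\end{remark}

Our triangle is half of the square on which the reachable states of the heat equation are holomorphic \cite{MRR,DE}, and those results suggested our approach. Since the coefficients here are not analytic, we replace holomorphic continuation by an elliptic equation in one more variable, a device of Lebeau and Robbiano \cite{LR}. The link between harmonic measure and rates of approximation by analytic functions is classical, see \cite{W}.

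Section \ref{pre} collects preliminary estimates. Section \ref{sec3} reformulates \eqref{low} and proves the observability inequality behind Theorem \ref{th1}. Section \ref{sec4} establishes a two-constants theorem that is valid up to the degenerate endpoint. The proofs of both theorems are completed in Section \ref{sec5}, and Section \ref{sec6} contains final comments.

\section{Well-posedness and preliminary estimates}\label{pre}

Let $Aw=-(kw')'+a_0w$ and $\vec w=(w,kw')$. In the degenerate case $k(x)\ge k(1)x^\alpha$, so in both cases $1/k\in L^1(\Omega)$. On the domain
\[
D(A)=\{w:\vec w\text{ is absolutely continuous},\ Aw\in L^2(\Omega),\ w(0)=w(1)=0\},
\]
the operator $A$ is positive and self-adjoint, and $\sup|\vec w|\le C\|Aw\|$. In particular \eqref{eq} is well posed and $A^{-1}$ is Hilbert--Schmidt. Let $(e_j)$ be a real orthonormal basis of eigenfunctions, with increasing eigenvalues $\lambda_j=\zeta_j^2$, $\zeta_j>0$. Then $|\vec e_j|\le C\lambda_j$ and $\sum\lambda_j^{-2}<\infty$.

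We use the following known observability inequality, see \cite{ACF} in the degenerate case and \cite{FI} for $k\equiv1$. For $0<t_1<t_2$ and every nonempty open interval $I'\Subset\Omega$,
\begin{equation}\label{obs}
\|e^{-t_2A}g\|\le C\|e^{-tA}g\|_{L^2((t_1,t_2)\times I')},\qquad g\in L^2(\Omega).
\end{equation}
Apart from \eqref{obs}, we only use that $k$ is bounded, positive and $C^1$ in $(0,1)$, with $1/k\in L^1$. Hence every argument given near $x=0$ also applies near $x=1$.

We set $\lambda_*=\lambda_1/4$ and $\Pi=\{\Re\lambda\ge\lambda_*\}$. For $\lambda\in\Pi$, $\zeta$ denotes the principal root $\sqrt\lambda$, so that $|\Im\zeta|\le\Re\zeta$. We write $|w|_\zeta=|\zeta||w|+|kw'|$. The transfer matrix $M$ is defined by $\vec e(x)=M(x,x';\lambda)\vec e(x')$ for all solutions of the differential equation $Ae=\lambda e$. It is entire in $\lambda$. The next lemma is proved in the Appendix.

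\begin{lemma}\label{ode}
\begin{enumerate}
\item[(a)] On an interval $K\subset[0,1]$ of length $\ell$, $\ \sup_K|\vec w|\le C_\ell(\|w\|_{L^2(K)}+\|Aw\|_{L^2(K)})$.
\item[(b)] If $Ae=\zeta^2e$, $|\zeta|^2\ge\lambda_*$, and $x,x'$ lie in a fixed compact subset of $(0,1)$, then
\begin{equation}\label{M1}
|e|_\zeta(x)\le C\exp\big(d(x,x')|\Im\zeta|\big)\,|e|_\zeta(x').
\end{equation}
Moreover, for all $\eps>0$, $x,x'\in[0,1]$ and $\zeta\in\mathbb C$,
\begin{equation}\label{M2}
|M(x,x';\zeta^2)|\le C_\eps\exp\big(d(x,x')|\Im\zeta|+\eps|\zeta|\big).
\end{equation}
\item[(c)] Let $\Re\zeta>0$ and $w=(A+\zeta^2)^{-1}f$. If $\phi$ is $1$-Lipschitz for $d$ and $0\le\kappa<1$, then
\[
(1-\kappa)|\zeta|\Re\zeta\,\|e^{\kappa\phi\Re\zeta}w\|\le\|e^{\kappa\phi\Re\zeta}f\|.
\]
\item[(d)] If in addition $\zeta^2\in\Pi$, $f=0$ on $(a,1)$ and $0<a\le x<1$, then
\[
|w|_\zeta(x)^2\le C_x|\zeta|\int_x^1\big(k|w'|^2+|\zeta|^2|w|^2\big)\le C_x'|\zeta|^{-1}e^{-2d(a,x)\Re\zeta}\|f\|^2.
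\]
\end{enumerate}
\end{lemma}

We also recall the finite speed of propagation for $w_{\xi\xi}+Aw=0$ with Dirichlet conditions. Since $2|kw_xw_\xi|\le\sqrt k(|w_\xi|^2+k|w_x|^2)$,
\begin{equation}\label{speed}
\int_{d(x,x_0)<R-|\xi|}\big(|w_\xi|^2+k|w_x|^2+a_0|w|^2\big)\,dx\quad\text{is largest at }\xi=0.
\end{equation}

\section{Study of Problem \ref{pb1}: the uniform estimate}\label{sec3}

\subsection{Reformulation of the problem \eqref{low}}

Let $y_f$ solve $y_t+Ay=f$, $y(0)=0$, and put
\[
Bf=\int_0^Te^{-tA}\chi_{\O_d}y_f(t)\,dt\in D(A^{1/2}).
\]
This is the quantity $S(0,\cdot)$ of \cite{DKF}. Controls are extended by zero. Expanding the square as in \cite[Section 3.1]{DKF}, we get
\begin{equation}\label{dec}
J(h;v,g)-J(0;0,g)=J(h;v,0)-\|z_d\|^2+2\langle B(h+v),g\rangle.
\end{equation}
Hence, for any $\omega$, the control $v^\gamma$ is the minimizer of the strictly convex and coercive functional
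\begin{equation}\label{pen}
v\mapsto J(h;v,0)+\gamma^{-1}\|B(h+v)\|^2.
\end{equation}
Similarly, a no-regret control exists if and only if $B(h+v)=0$ for some $v\in L^2(\O_T)$.

The adjoint of $B$ is $B^*g=q$, where
\[
p(t)=e^{-tA}g,\qquad -q_t+Aq=\chi_{\O_d}p,\qquad q(T)=0.
\]
We write $\|g\|_*=\|q\|_{L^2(\O_T)}$.

\begin{lemma}\label{dual}
Let $0\le\theta\le1$, and suppose that $\|q\|_{L^2(\omega_T)}\le C\|g\|_*^{1-\theta}\|g\|^\theta$ for all $g$. Then $\|v^\gamma\|\le C(\|z_d\|+(1+\gamma^{-\theta/2})\|h\|)$ for all $\gamma>0$.
\end{lemma}

\begin{proof}
The form $g\mapsto\langle Bh,g\rangle$ has norm at most $C\gamma^{-\theta/2}\|h\|$ for the Hilbert norm $(\|g\|_*^2+\gamma\|g\|^2)^{1/2}$. Let $g_0$ represent it, and set $v=-\chi_\O B^*g_0$. Then $B(h+v)=\gamma g_0$, so
\[
\|v\|^2+\gamma^{-1}\|B(h+v)\|^2\le C\gamma^{-\theta}\|h\|^2.
\]
It remains to compare the values of \eqref{pen} at $v^\gamma$ and at $v$.
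\end{proof}

\begin{lemma}\label{loc}
For every nonempty open interval $I'\Subset I$,
\[
\|e^{-TA/2}g\|^2+\int_0^\infty\!\!\int_{I'}\min(t,1)^6e^{\lambda_1t}|\vec p|^2\,dx\,dt\le C\|g\|_*^2.
\]
In particular, $B(L^2(\O_T))$ is dense in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
We use a local energy argument, as in \cite{dT}. Let $\vartheta=t(T-t)\eta(x)$, where $0\le\eta\in C_c^\infty(I)$ and $\eta=1$ on $I'$. Multiplying the equation of $p$ by $\vartheta^6p$ gives $\|\vartheta^3p_x\|\le C\|\vartheta^2p\|$ in $L^2(\Omega_T)$. Multiplying the equation of $q$ by $\vartheta^4p$ gives
\[
\|\vartheta^2p\|^2=\int_{\Omega_T}q\,(\partial_t+A)(\vartheta^4p)\le C\|g\|_*\big(\|\vartheta^2p\|+\|\vartheta^3p_x\|\big).
\]
Both norms are therefore at most $C\|g\|_*$. This bounds the integral over $t<3T/4$ and, by \eqref{obs} on $(T/4,T/2)$, the first term. For $t\ge3T/4$ we use $|\vec p(t)|\le C\|Ap(t)\|\le Ce^{-\lambda_1t}\|p(T/2)\|$.
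\end{proof}

It is convenient to pass to an infinite horizon. If $e^{-\lambda_*t}f\in L^2((0,\infty)\times\Omega)$, define $B_\infty f$ like $Bf$, with $T$ replaced by $\infty$. Then
\begin{equation}\label{R}
B_\infty f=Bf+e^{-TA}Rf,\qquad\|Rf\|\le C\|e^{-\lambda_*t}f\|.
\end{equation}
Let $\hat f$ be the Laplace transform of $f$, so that $\hat y=(A+\lambda)^{-1}\hat f$ is the transform of $y_f$. Put $\W_x(w,e)=(kw'e-kwe')(x)$. Green's formula on $(c,c')$ gives
\begin{equation}\label{coef}
\langle B_\infty f,e_j\rangle=\int_{\O_d}\hat y(\lambda_j)e_j=\frac1{2\lambda_j}\left(\int_{\O_d}\hat f(\lambda_j)e_j+(\W_{c'}-\W_c)\big(\hat y(\lambda_j),e_j\big)\right).
\end{equation}
A Wronskian taken at $0$ or at $1$ vanishes in this formula.

\subsection{An observability inequality outside $Z$}

\begin{prop}\label{mirror}
For all $g\in L^2(\Omega)$, we have $\|q\|_{L^2((\Omega\setminus Z)_T)}\le C\|g\|_*$.
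\end{prop}

\begin{proof}
Since $I\subset\O$, it suffices by symmetry to treat the interior $(0,a)$ of $(0,b)\setminus Z_-$, when it is nonempty. Then $0<a\le c\le b$ and $d(a,c)=d(b,c)$, whence
\begin{equation}\label{geo}
d(b,x)\le d(a,x)\qquad\text{for }x\in\{c,c'\}.
\end{equation}
Let $f\in L^2((0,a)_T)$. We construct in three steps a control $v$, supported in $I$, with $B_\infty v=B_\infty f$.

\smallskip\noindent\textbf{Step 1. Two moments.}
For $\lambda\in\Pi$, let $\varphi_0,\varphi_1$ solve $A\varphi=\lambda\varphi$ with $(\varphi,\varphi')(b)=(1,0)$ and $(0,\zeta)$ respectively. Set
\[
\Lambda_m(\lambda)=\frac1{2\lambda}(\W_{c'}-\W_c)\big(\hat y(\lambda),\varphi_m\big),\qquad m=0,1,
\]
omitting $\W_{c'}$ if $c'=1$. We have $|\W_x(w,e)|\le|\zeta|^{-1}|w|_\zeta(x)|e|_\zeta(x)$. By \eqref{geo} and $|\Im\zeta|\le\Re\zeta$, the decay in Lemma \ref{ode}(d) compensates the growth in \eqref{M1}. Thus
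\begin{equation}\label{Lam}
|\Lambda_m(\lambda)|\le C|\zeta|^{-5/2}\|\hat f(\lambda)\|.
\end{equation}

\noindent\textbf{Step 2. A boundary layer with these moments.}
Let $\eta$ be smooth on $[b,\infty)$, equal to $1$ near $b$, with compact support in $[b,b')$. Write $s=\zeta(x-b)$. For $l=2,3$ and a large number $N$, define
\[
w_l=\eta(x)s^le^{-Ns}\quad(x>b),\qquad w_l=0\quad(x\le b).
\]
Since $\Re s\ge|s|/\sqrt2$, we have $w_l\in D(A)$ and $\|(A+\lambda)w_l\|\le C_N|\zeta|^{3/2}$. By \eqref{M1}, the equation and Taylor's formula, $\eta\varphi_m=s^m+O(|s|^{m+1}e^{C|s|})$ for $x>b$. Consequently, uniformly on $\Pi$,
\[
N^{l+m+1}\zeta\int_Iw_l\varphi_m\,dx=(l+m)!+O(1/N).
\]
The limiting matrix has determinant $2\cdot24-6\cdot6\neq0$. Fix $N$ large. Then there is a unique $w=\beta_2w_2+\beta_3w_3$ with $\int_Iw\varphi_m=\Lambda_m$ for $m=0,1$. It is holomorphic in $\lambda$, and $|\beta_l|\le C|\zeta|^{-3/2}\|\hat f(\lambda)\|$ by \eqref{Lam}.

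\smallskip\noindent\textbf{Step 3. The control.}
The function $\hat v=(A+\lambda)w$ satisfies $\|\hat v(\lambda)\|\le C\|\hat f(\lambda)\|$ on $\Pi$. By the Paley--Wiener theorem, it is the Laplace transform of a function $v$ on $(0,\infty)\times I$ with $\|e^{-\lambda_*t}v\|\le C\|f\|$. At $\lambda=\lambda_j$, the function $e_j$ is a combination of $\varphi_0$ and $\varphi_1$. Hence \eqref{coef} gives $B_\infty v=B_\infty f$. By \eqref{R} and Lemma \ref{loc},
\[
|\langle Bf,g\rangle|\le|\langle Bv,g\rangle|+C\|f\|\,\|e^{-TA}g\|\le C\|f\|\,\|g\|_*.
\]
Taking the supremum over $f$ ends the proof.
\end{proof}

\section{Carleman inequality and a two-constants theorem}\label{sec4}

Let $\D$ be relatively open in $[0,1]\times\mathbb C$. We call $U(x,\sigma)$ an \emph{elliptic solution} on $\D$ if $\vec U=(U,kU_x)$ is continuous, holomorphic in $\sigma$ and locally absolutely continuous in $x$, and if
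\[
U_{\sigma\sigma}=AU\ \text{ in }\D,\qquad U=0\ \text{ for }x\in\{0,1\}.
\]
A point $(x,\sigma)$ is \emph{real} if $\sigma\in\mathbb R$. We often use $r=r(x)$ as a coordinate.

In this section $\tau_n\to\infty$, and $U_n$ are elliptic solutions on $\D$ such that, for some $\bar u\in\mathbb R$, the functions $e^{-\bar u\tau_n}\vec U_n$ are locally uniformly bounded. Their \emph{rate} is
\[
u(P)=\limsup_{n\to\infty,\ P'\to P}\tau_n^{-1}\log|\vec U_n(P')|\in[-\infty,\bar u].
\]
This is the upper relaxed limit from the theory of viscosity solutions, and it is upper semicontinuous. We use repeatedly the following consequence of compactness and Cauchy's estimates. If $\phi$ is continuous, $u\le\phi$ on a compact set and $\eps>0$, then $|\vec U_n|+|\partial_\sigma U_n|\le e^{\tau_n(\phi+\eps)}$ near that set for large $n$.

\begin{lemma}\label{seg}
Let $K$ be a neighbourhood of $x_0$ in $[0,1]$, and let $\Sigma\subset\mathbb C$ be a segment centred at $\sigma_0$, with $K\times\Sigma\subset\D$. If $\|U_n\|_{L^2(K\times\Sigma)}\le Ce^{u_0\tau_n}$, then $u(x_0,\sigma_0)\le u_0$.
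\end{lemma}

\begin{proof}
We may take $K$ to be a short closed interval and $\Sigma$ to be short. Let $\Sigma'$ be the middle half of $\Sigma$. The function $z\mapsto\tau_n^{-1}\log\|U_n\|_{L^2(K\times(z+\Sigma'))}$ is subharmonic on a small disc about $0$. It is at most $\bar u+o(1)$ there, and at most $u_0+o(1)$ on a diameter. By the classical two-constants theorem on each half disc, it is at most $u_0+\eps$ for large $n$ on a smaller disc independent of $n$. Integrating in $z$, we bound $U_n$ by $Ce^{(u_0+\eps)\tau_n}$ in $L^2(K\times D)$, for some disc $D$ about $\sigma_0$. Cauchy's estimates give the same bound for $U_n$ and $\partial_\sigma^2U_n=AU_n$ in $L^2(K)$, uniformly for $\sigma$ near $\sigma_0$. We conclude by Lemma \ref{ode}(a).
\end{proof}

The next lemma says that $u$ is subharmonic in $(r,\sigma)$, and that the degenerate endpoint acts as a reflecting boundary.

\begin{lemma}\label{max}
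Let $P_0=(x_0,\sigma_0)\in\D$ be real, with $x_0<1$ and $u(P_0)>-\infty$. Let $\phi(r,\sigma)$ be real and smooth near $P_0$. Assume that $\Delta\phi(P_0)<0$ if $x_0>0$, and that $\phi_r(P_0)<0$ if $x_0=0$. Then the restriction of $u-\phi$ to real points has no local maximum at $P_0$.
\end{lemma}

\begin{proof}
Suppose that $u\le\phi$ at the real points near $P_0$, with equality at $P_0$.

\smallskip\noindent\textbf{Step 1. The case $x_0>0$.}
Adding $|P-P_0|^4$ to $\phi$, we may assume that the maximum is strict. Let $\partial_\pm=\partial_r\pm i\partial_\sigma$ and $\mathcal L=e^{-\tau\phi}\partial_\pm e^{\tau\phi}$. Then $\mathcal L^*\mathcal L-\mathcal L\mathcal L^*=-2\tau\Delta\phi$. This gives the classical Carleman inequality $\tau\|e^{-\tau\phi}f\|^2\le C\|e^{-\tau\phi}\partial_\pm f\|^2$ for $f$ supported in a small disc about $P_0$. Using it twice, we get for such $f\in H^2$
\[
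\tau^2\|e^{-\tau\phi}f\|^2+\tau\|e^{-\tau\phi}\nabla f\|^2\le C\|e^{-\tau\phi}\Delta f\|^2.
\]
Take $\tau=\tau_n$ and $f=\eta U_n$, where $\eta$ is a cut-off equal to $1$ near $P_0$. The equation reads $\Delta U_n=a_0U_n-\frac{k'}{2\sqrt k}\partial_rU_n$, and these terms are absorbed for large $n$. The remaining terms live on the support of $\nabla\eta$, where $u\le\phi-3\eps$ for some $\eps>0$. Hence $\|e^{-\tau_n\phi}\eta U_n\|\le Ce^{-2\eps\tau_n}$. Lemma \ref{seg} on a small rectangle gives $u(P_0)\le\phi(P_0)-\eps$, a contradiction.

\smallskip\noindent\textbf{Step 2. The case $x_0=0$: a gain near the endpoint.}
Put $\ell(\sigma)=\phi(P_0)+\phi_\sigma(P_0)(\Re\sigma-\sigma_0)$. There are $C_0,\beta>0$ such that, for small $\delta>0$,
\begin{equation}\label{ridge}
u(x,\sigma)\le\ell(\sigma)+C_0\delta^2-\beta r(x)\qquad\text{if }r(x)\le5\delta,\ \sigma\in\mathbb R,\ |\sigma-\sigma_0|\le2\delta.
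\end{equation}
We take $\delta$ so small that $\{r(x)\le5\delta,\ |\sigma-\sigma_0|\le7\delta\}\subset\D$. For $\sigma$ as in \eqref{ridge}, the function $U_n(x,\sigma+i\xi)$ solves the wave equation in $(\xi,x)$. By \eqref{speed}, the Dirichlet condition and $1/k\in L^1$,
\[
|U_n(x,\sigma+i\xi)|\le e^{\tau_n(\ell(\sigma)+C_0\delta^2+o(1))}\qquad\text{if }r(x)+|\xi|\le5\delta.
\]
Define $x_\delta$ by $r(x_\delta)=\delta$. Lemma \ref{seg}, with vertical segments, gives $u(x_\delta,\cdot)\le\ell+C_0\delta^2$ on the complex disc $|\sigma-\sigma_0|\le2\delta$. On the real diameter, \eqref{ridge} improves this bound by $\beta\delta$. The function $\tau_n^{-1}\log|\vec U_n(x_\delta,\cdot)|-\ell$ is subharmonic. Hence there is an absolute constant $c_0>0$ such that
\begin{equation}\label{gain}
\tau_n^{-1}\log|\vec U_n(x_\delta,\sigma)|\le\ell(\sigma)+C_0\delta^2-c_0\beta\delta+o(1),\qquad|\sigma-\sigma_0|\le3\delta/2.
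\end{equation}

\noindent\textbf{Step 3. Transfer of the gain to the endpoint.}
For $x,x'\le x_\delta$, write $M(x,x';\lambda)=\sum M_l(x,x')\lambda^l$. By \eqref{M2}, $|M_l|\le C_\delta(2\delta)^{2l}/(2l)!$. So the series $\sum M_l(x,x')\partial_\sigma^{2l}\vec U_n(x',\sigma)$ converges for $|\sigma-\sigma_0|\le\delta$. Its derivative in $x'$ vanishes, because
\[
\partial_{x'}M=-M\mathsf A(x',\lambda),\qquad\partial_{x'}\vec U_n=\mathsf A(x',\partial_\sigma^2)\vec U_n,\qquad\mathsf A(\cdot,\lambda)=\begin{pmatrix}0&1/k\\a_0-\lambda&0\end{pmatrix}.
\]
Comparing $x'=x$ with $x'=x_\delta$, we obtain
\[
\vec U_n(x,\sigma)=\frac1{2\pi i}\oint_{|z|=3\delta}\mathcal B_x(z)\vec U_n(x_\delta,\sigma+z)\,dz,\qquad\mathcal B_x(z)=\sum_l\frac{(2l)!\,M_l(x,x_\delta)}{z^{2l+1}}.
\]
The function $\mathcal B_x$ is the Borel transform of $\zeta\mapsto M(x,x_\delta;\zeta^2)$. As in P\'olya's theorem \cite[Chapter 5]{B}, it is continued by the integrals $\int e^{-z\zeta}M\,d\zeta$ along rays from $0$. By \eqref{M2}, it is holomorphic and locally bounded outside $[-i\delta,i\delta]$, uniformly in $x\le x_\delta$. We move the contour arbitrarily close to this segment and use \eqref{gain}. This gives $u(P_0)\le\phi(P_0)+C_0\delta^2-c_0\beta\delta$, a contradiction for small $\delta$.
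\end{proof}

For $0<L<r(1)$, set
\[
\T_L=\{(x,\sigma)\in[0,1]\times(0,\infty):r(x)+\sigma<L\},\qquad\H_L(x,\sigma)=\H(r(x)/L,\sigma/L).
\]

\begin{prop}\label{two}
Let $\T_L\subset\D$. Suppose that the upper limit of $u$ from $\T_L$ is at most $u_0$ at each point of $\{\sigma=0,\ r<L\}$, and at most $u_1$ at each point of $\{r+\sigma=L,\ 0<\sigma<L\}$. Then
\[
u\le u_0\H_L+u_1(1-\H_L)\qquad\text{on }\T_L.
\]
\end{prop}

\begin{proof}
Write $z=r+i\sigma$ and let
\[
\phi=u_0\H_L+u_1(1-\H_L)+\eps\big(C_1-r-|z|^2-\log|(z^2-L^2)(z-iL)|\big),
\]
where $C_1$ makes the last bracket positive on $\T_L$. Then $\phi\to+\infty$ at the corners $L$ and $iL$. If $u-\phi$ were positive somewhere, it would therefore attain its maximum in $\T_L$. But $\Delta\phi=-4\eps$, and $\phi_r=-\eps$ on $r=0$, since $\H$ and the logarithm are even in $r$. This contradicts Lemma \ref{max}. We conclude by letting $\eps\to0$.
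\end{proof}

We shall also need a monotonicity property. For two points of $\T_L$,
\begin{equation}\label{mono}
\H_L(x',\sigma')\le\H_L(x,\sigma)\qquad\text{if }\sigma'\ge\sigma+d(x,x').
\end{equation}
Indeed, let $|\Re w|\le\Im w$. The points $z$ with $\Im z>0$ such that $z+w$ lies in the domain of $\H$ form a smaller triangle inside that domain. On its base $\H(z)=1$, and on its other sides $\H(z+w)=0$. The maximum principle gives $\H(z+w)\le\H(z)$.

\section{Resolution of Problem \ref{pb2}: the critical exponent}\label{sec5}

\subsection{Elliptic extension of $Bf$}

For an interval $E\subset\Omega$, let $\rho_E(x)$ be the distance from $x$ to $E$ along paths that visit $\O_d$:
\[
\rho_E(x)=\inf_{x'\in\O_d}\big(d(x,x')+d(x',E)\big),\qquad\D_E=\{(x,\sigma):|\Re\sigma|+|\Im\sigma|<\rho_E(x)\}.
\]
The function $\rho_E$ is $1$-Lipschitz for $d$ and equals $d(\cdot,E)$ on $\O_d$. Note that $\rho_\O=d(\cdot,I)$.

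\begin{lemma}\label{ext}
There is a linear map $f\mapsto V_f$ from $L^2(E_T)$ to the elliptic solutions on $\D_E$ such that $|\vec V_f|\le C\|f\|$ on each compact set, and
\begin{equation}\label{cos}
V_f(x,i\xi)=\big(\cos(\xi\sqrt A)Bf\big)(x)\qquad\text{for }\xi\in\mathbb R,\ |\xi|<\rho_E(x).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{ode}(c) with $\phi=d(\cdot,E)$ and $\kappa$ close to $1$, and then Lemma \ref{ode}(a) on short intervals. For every $\eps>0$ we get
\begin{equation}\label{ydec}
|\hat y(\lambda,x)|+|k\hat y_x(\lambda,x)|\le C_\eps e^{-(d(x,E)-\eps)\Re\zeta}\|f\|,\qquad\lambda\in\Pi.
\end{equation}
On the line $\Re\lambda=\lambda_*$, put $\hat S=(A-\lambda)^{-1}\chi_{\O_d}\hat y$. There, $-\lambda$ has a square root with real part $|\Im\zeta|\ge\Re\zeta-\sqrt{\lambda_*}$. The same argument with $\phi=\rho_E$ gives
\[
|\hat S(\lambda,x)|+|k\hat S_x(\lambda,x)|\le C_\eps e^{-(\rho_E(x)-\eps)\Re\zeta}\|f\|.
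\]
For bounded $\lambda$, this simply expresses the boundedness of the resolvent.

Since $|\cosh(\sigma\zeta)|\le e^{(|\Re\sigma|+|\Im\sigma|)\Re\zeta}$, the integral
\[
V(x,\sigma)=\frac1{2\pi i}\int_{\Re\lambda=\lambda_*}\cosh(\sigma\zeta)\hat S(\lambda,x)\,d\lambda
\]
converges on $\D_E$ and satisfies the required bounds. Moreover,
\[
AV-V_{\sigma\sigma}=\frac{\chi_{\O_d}}{2\pi i}\int_{\Re\lambda=\lambda_*}\cosh(\sigma\zeta)\hat y\,d\lambda=0,
\]
because \eqref{ydec} allows us to close the contour to the right.

The function $\hat S$ is the two-sided Laplace transform of
\[
S(t)=\int_{\max(t,0)}^\infty e^{-(t'-t)A}\chi_{\O_d}y_f(t')\,dt',
\]
and $\|\hat S\|=O(|\lambda|^{-2})$. By inversion, $V(\cdot,0)=S(0)=B_\infty f$ wherever $\rho_E>0$. Set $V_f=V-\cosh(\sigma\sqrt A)e^{-TA}Rf$. This function is even in $\sigma$, and $V_f(\cdot,0)=Bf$ by \eqref{R}. Both sides of \eqref{cos} thus solve the wave equation with the same Cauchy data on $\{\rho_E>0\}$. They coincide by \eqref{speed}, since $\rho_E$ is $1$-Lipschitz.
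\end{proof}

In the next two subsections we assume that $c<b$, and we put $L=r(b)$.

\subsection{An interpolation inequality}

\begin{prop}\label{upper}
Let $0<a<c$, with $\delta=d(a,c)<d(b,c)$, and let $\H_L(c,\delta)<\theta<1$. Then
\[
\|q\|_{L^2((0,a)_T)}\le C\|g\|_*^{1-\theta}\|g\|^\theta,\qquad g\in L^2(\Omega).
\]
\end{prop}

\begin{proof}
The function $U=A^{-1/2}e^{-\sigma\sqrt A}g$ is an elliptic solution on $\{\Re\sigma>0\}$, with $|\vec U|\le C\|g\|$ on compact sets.

\smallskip\noindent\textbf{Step 1.} \emph{We show that $|\vec U|\le C\|g\|_*$ locally uniformly on the real points with $\sigma>d(x,I)$.}

Near such a point, we can choose an interval $I'\Subset I$ and $\eps>0$ with $\sigma\ge d(x,x')+3\eps$ for all $x'\in I'$. By \eqref{M2}, the holomorphic function $\zeta^{-1}e^{-\sigma\zeta}M(x,x';\lambda)$ is $O(e^{-\eps|\zeta|})$ on $\Pi$. It is therefore the Laplace transform of a smooth matrix $\mathsf K(t)$ which vanishes for $t\le0$ and whose derivatives are $O(e^{\lambda_*t})$. In particular $|\mathsf K(t)|\le C\min(t,1)^3e^{\lambda_*t}$, uniformly in $x,x',\sigma$. Testing on the $e_j$, we obtain the transmutation formula (compare \cite{EZ})
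\[
\vec U(x,\sigma)=\int_0^\infty\mathsf K(t)\,\vec p(t,x')\,dt.
\]
We average over $x'\in I'$ and apply the Cauchy--Schwarz inequality and Lemma \ref{loc}.

\smallskip\noindent\textbf{Step 2.} Choose $\delta'\in(0,\delta)$ and $L'\in(r(b),r(b'))$ with $\H_{L'}(c,\delta')<\theta$. Let $\Gamma$ be the curve $\sigma=\delta'+d(x,c)$, $0\le x\le1$. \emph{We show that}
\begin{equation}\label{Gam}
\max_\Gamma\big(|\vec U|+|U_\sigma|\big)\le C\|g\|_*^{1-\theta}\|g\|^\theta.
\end{equation}
If not, there are $g_n$ with $\|g_n\|=1$ and $\|g_n\|_*=e^{-\tau_n}$ for which the maximum exceeds $ne^{-(1-\theta)\tau_n}$. The maximum is bounded, so $\tau_n\to\infty$. The rate of the corresponding $U_n$ satisfies $u\le0$. By Step 1 and Lemma \ref{seg}, $u\le-1$ at the real points with $\sigma>d(x,I)$. These points include the open slanted side of $\T_{L'}$ and all of $\Gamma\setminus\T_{L'}$. Proposition \ref{two} gives $u\le\H_{L'}-1$ on $\T_{L'}$. By \eqref{mono}, $u\le\H_{L'}(c,\delta')-1<\theta-1$ on the compact set $\Gamma$. This contradicts the choice of $g_n$.

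\smallskip\noindent\textbf{Step 3.} Let $E=(0,a)$, $f\in L^2(E_T)$ and $V=V_f$. Here $\rho_E=\delta+d(\cdot,c)$, so the closed region between $\sigma=0$ and $\Gamma$ lies in $\D_E$. The form
\[
(VU_\sigma-UV_\sigma)\,dx-(VkU_x-UkV_x)\,d\sigma
\]
is closed and vanishes on $x=0$ and $x=1$. Its integral over $\{\sigma=\eps\}$ tends to $-\langle Bf,g\rangle$ as $\eps\to0$. This is therefore also its integral over $\Gamma$, a curve of finite length. By \eqref{Gam}, $|\langle Bf,g\rangle|\le C\|f\|\,\|g\|_*^{1-\theta}\|g\|^\theta$, which is the claim.
\end{proof}

\subsection{The lower bound}

\begin{prop}\label{lower}
Let $E=(a',a)\Subset Z_-$ and $h=\chi_E$. Assume one of the following:
\[
\text{\rm(A)}\quad a<c\ \text{ and }\ 0\le\theta<\H_L(c,d(a,c));\qquad\quad\text{\rm(B)}\quad a'>c\ \text{ and }\ 0\le\theta<1.
\]
Then no sequence $v_n\in L^2(\O_T)$ satisfies both $\|v_n\|\le Ce^{\theta n}$ and $\|B(h+v_n)\|\le Ce^{(\theta-1)n}$.
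\end{prop}

\begin{proof}
Suppose that such a sequence exists. Put $\delta=d(a,c)$ and $K=\{c\}$ in case (A). Put $\delta=0$ and $K=\overline E$ in case (B). In both cases $\rho_E=\delta+d(\cdot,K)$.

\smallskip\noindent\textbf{Step 1. Convergence of the extensions.}
Let $u$ be the rate of $V_{v_{n+1}-v_n}$ on $\D_\O$, with $\tau_n=n$. Then $u\le\theta$. By \eqref{cos} and Lemma \ref{seg}, $u(x,0)\le\theta-1$ for $x<b$. Proposition \ref{two} gives $u\le\theta-\H_L$ on $\T_L$. By \eqref{mono}, the open set $\{u<0\}$ contains $K\times[0,\delta]$. Hence it contains a product $K'\times\mathcal N$, where $K'$ is a neighbourhood of $K$ and $\mathcal N$ is a convex complex neighbourhood of $[0,\delta]$. There, $-V_{v_n}$ converges locally uniformly to an elliptic solution $\widetilde V$. Since $Bv_n\to-Bh$, we have $\widetilde V(\cdot,i\xi)=\cos(\xi\sqrt A)Bh$ on $K'$ for small real $\xi$.

\smallskip\noindent\textbf{Step 2. Decay of the coefficients.}
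For $x\in K'\setminus K$, the functions $\widetilde V(x,\cdot)$ and $V_h(x,\cdot)$ agree on an imaginary segment, hence on the intersection of their convex domains. Since $\rho_E>\delta$ outside $K$, they glue to a solution $V$ on $[0,1]\times[0,\delta+\eps_0]$ for some $\eps_0>0$. It satisfies $V(\cdot,0)=Bh$ and $V_\sigma(\cdot,0)=0$. Thus $\langle V(\cdot,\sigma),e_j\rangle=\langle Bh,e_j\rangle\cosh(\sigma\zeta_j)$. Together with \eqref{R}, this gives
\begin{equation}\label{fast}
|\langle B_\infty h,e_j\rangle|\le Ce^{-(\delta+\eps_0)\zeta_j}.
\end{equation}
We now compare \eqref{fast} with \eqref{coef}, where $\hat h(\lambda)=\beta\chi_E$ and $\beta=(1-e^{-\lambda T})/\lambda$.

In case (B), both Wronskians are exponentially small in $\zeta_j$, by \eqref{ydec}. So the same is true of $\langle\chi_E,e_j\rangle$. Then $\chi_E\in D(A)$, which is absurd. From now on we are in case (A).

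\smallskip\noindent\textbf{Step 3. A relation between $e_j(c)$ and $e_j'(c)$.}
Let $\lambda$ be real and large. By the maximum principle, $\hat y\ge0$. On $E$, write $\hat y=y_0-\beta w$, where $(A+\lambda)y_0=0$ and $y_0$ has the Cauchy data of $\hat y$ at $a$. Then $(kw')'=(a_0+\lambda)w+1$ and $\vec w(a)=0$, so $w(x)\ge(a-x)^2/(2\max k)$. It follows that $y_0(a-1/\zeta)\ge C^{-1}\zeta^{-4}$. Extend $y_0$ by $\hat y$ on $(a,1)$, and apply \eqref{M1} with $i\zeta$ in place of $\zeta$. We obtain
\[
|\hat y|_\zeta(c)\ge C^{-1}\zeta^{-3}e^{-\delta\zeta}.
\]
Next, $-(k\hat y'\hat y)(c)=\int_c^1(k\hat y'^2+(a_0+\lambda)\hat y^2)$. By the first inequality of Lemma \ref{ode}(d), $\hat y(c)\neq0$, and $m=-(k\hat y'/\hat y)(c)$ satisfies $(\zeta+|m|)^2\le C\zeta m$. Hence $C^{-1}\zeta\le m\le C\zeta$ and $\hat y(c)\ge C^{-1}\zeta^{-4}e^{-\delta\zeta}$.

Take $\lambda=\lambda_j$ and write $m=m_j$. In the right-hand side of \eqref{coef}, the integral vanishes and
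\[
\W_c=-\hat y(c)\big(m_je_j(c)+(ke_j')(c)\big).
\]
By \eqref{ydec}, $\W_{c'}=O(e^{-(\delta+d(c,c')/2)\zeta_j})$. So \eqref{fast} yields, for some $\eps_1>0$ and all large $j$,
\begin{equation}\label{rel}
|m_je_j(c)+(ke_j')(c)|\le Ce^{-\eps_1\zeta_j},\qquad m_j\ge C^{-1}\zeta_j.
\end{equation}

\noindent\textbf{Step 4. The relation \eqref{rel} is impossible.}
For $s\ge0$, let $G_s=\sum_je_j(c)e_j/(\lambda_j+s)$ be the Green function of $A+s$ with pole $c$. It increases on $(0,c)$, decreases on $(c,1)$, and $kG_s'$ jumps by $-1$ at $c$. Thus $0\le(kG_s')(c^-)\le1$. The expansion of $G_0-G_s=sA^{-1}G_s$ converges in $D(A)$, so
\[
\Big|\sum_j\frac{s}{\lambda_j(\lambda_j+s)}\,e_j(c)\,(ke_j')(c)\Big|\le1.
\]
Insert \eqref{rel} and let $s\to\infty$. Monotone convergence gives $\sum_je_j(c)^2/\zeta_j<\infty$. Consequently,
\[
\int_0^\infty G_s(c)\,s^{-1/2}\,ds=\pi\sum_j e_j(c)^2/\zeta_j<\infty.
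\]
On the other hand, for large $s$ let $\psi=(1-\sqrt s\,|x-c|)_+$. By the Cauchy--Schwarz inequality,
\[
1=\psi(c)^2\le G_s(c)\int_\Omega\big(k\psi'^2+(a_0+s)\psi^2\big)\le C\sqrt s\,G_s(c).
\]
So the integral above diverges, and we have reached a contradiction.
\end{proof}

\subsection{Proofs of Theorems \ref{th1} and \ref{th2}}

We first note that, for any $h$ and $z_d$,
\begin{equation}\label{zero}
B(h+v^\gamma)\to0\qquad\text{as }\gamma\to0.
\end{equation}
Indeed, $\|B(h+v^\gamma)\|^2\le\gamma J(h;v,0)+\|B(h+v)\|^2$ for every $v$, and the last term can be made arbitrarily small by Lemma \ref{loc}.

\begin{proof}[Proof of Theorem \ref{th2}]
(a) The hypothesis of Lemma \ref{dual} is trivial for $\theta=1$, and this covers $\theta\ge1$. Let $\nu<\theta<1$. If $\omega\cap Z_-\ne\emptyset$, then $d(\omega\cap Z_-,\O_d)>0$, because $\nu_-<1$. Hence $\omega\cap Z_-\subset(0,a)$, where $a<c$ and $\H_L(c,d(a,c))=\nu_-$. Proposition \ref{upper} bounds $q$ on this set. The set $\omega\cap Z_+$ is treated symmetrically, and Proposition \ref{mirror} handles $\omega\setminus Z$. Since $\|g\|_*\le C\|g\|$, Lemma \ref{dual} applies.

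(b) By symmetry we may assume $\nu=\nu_-$. If $\omega$ meets $(c,b)$, choose $E\Subset\omega\cap(c,b)$, which is case (B) of Proposition \ref{lower}. Otherwise $\omega\cap Z_-\subset(0,c)$, and by continuity of $\H$ we can choose $E\Subset\omega\cap Z_-$ satisfying (A).

Let $h=\chi_E$, and suppose that $\|v^\gamma\|=O(\gamma^{-\theta/2})$ as $\gamma\to0$. Let $v_n$ be the control for $\gamma=e^{-2n}$, so that $\|v_n\|\le Ce^{\theta n}$. Comparing the values of \eqref{pen} at $v_n$ and $v_{n+1}$, we get
\[
\|B(h+v_n)\|^2-\|B(h+v_{n+1})\|^2\le e^{-2n}J(h;v_{n+1},0)\le Ce^{2(\theta-1)n}.
\]
We sum these inequalities from $n$ to infinity, using \eqref{zero} and $\theta<1$. This gives $\|B(h+v_n)\|\le Ce^{(\theta-1)n}$, contrary to Proposition \ref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Proposition \ref{mirror} and Lemma \ref{dual} with $\theta=0$ show that (i) implies (ii). If (ii) holds, then $v^\gamma$ has a weak limit point $v$ as $\gamma\to0$, and $B(h+v)=0$ by \eqref{zero}. This gives (iii). Finally, suppose that (i) fails, and take $h=\chi_E$ as in the previous proof, with $\theta=0$. Proposition \ref{lower}, applied to constant sequences, shows that $B(h+v)\ne0$ for every $v$. So (iii) fails.
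\end{proof}

\section{Concluding remarks}\label{sec6}

Under Assumption \ref{hyp}, the inclusion $\omega\varsubsetneq\O$ in the uniform estimate of \cite{DKF} can be replaced by $\omega\cap Z=\emptyset$, and by no weaker condition. Beyond this threshold the critical loss is $\gamma^{-\nu/2}$.

Our lower bound is a statement about the upper limit as $\gamma\to0$, and we do not decide the endpoint $\theta=\nu$ when $0<\nu<1$. Time-dependent potentials, which \cite{DKF} allows, and disjoint sets $\O$ and $\O_d$ are not covered. The results concern the response of the follower and make no claim about the null controllability problem of the leader.

\section{Appendix}

\subsection*{Proof of Lemma \ref{ode}}

(a) The oscillation of $kw'$ on $K$ is at most $\|a_0w-Aw\|_{L^1(K)}$. Choose $x_1$ and $x_2$ in the first and last thirds of $K$, with $|w(x_1)|+|w(x_2)|\le C_\ell\|w\|_{L^2(K)}$. The identity $w(x_2)-w(x_1)=\int_{x_1}^{x_2}(kw')/k$ then bounds $kw'$. The bound on $w$ follows because $1/k\in L^1$.

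\smallskip
(b) Let $e^\pm=\sqrt k\,e'\pm i\zeta e$. On compact subsets of $(0,1)$, with $\partial_r=\sqrt k\,\partial_x$,
\[
\partial_re^\pm=\pm i\zeta e^\pm+a_0e-\tfrac12k'e'=\pm i\zeta e^\pm+O(|e^+|+|e^-|).
\]
Gronwall's lemma for $|e^+|^2+|e^-|^2$ gives \eqref{M1}. On the whole interval, $\big|\partial_x|e|_\zeta\big|\le C|\zeta|(1+1/k)|e|_\zeta$. Since $1/k\in L^1$, crossing small neighbourhoods of the endpoints costs at most a factor $e^{\eps|\zeta|/2}$. This gives \eqref{M2}, the case of bounded $\zeta$ being clear.

\smallskip
(c) This is an Agmon-type estimate. Put $\mathsf e=k|w'|^2+(a_0+|\zeta|^2)|w|^2$ and $\mathsf j=\Re(\bar\zeta\,\bar w\,kw')$. Then
\[
\mathsf j'=\mathsf e\,\Re\zeta-\Re(\bar\zeta\,\bar wf),\qquad2|\mathsf j|\le\sqrt k\,\mathsf e,\qquad\mathsf j(0)=\mathsf j(1)=0.
\]
Multiply by $\psi=e^{2\kappa\phi\Re\zeta}$ and integrate, using $\sqrt k|\phi'|\le1$. We get
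\[
(1-\kappa)\Re\zeta\,\Big(\int_\Omega\psi\,\mathsf e\Big)^{1/2}\le\|\psi^{1/2}f\|,
\]
which implies the claim.

\smallskip
(d) For the first inequality, apply
\[
|\psi(x)|^2\le\frac2\ell\int_x^{x+\ell}|\psi|^2+2\ell\int_x^{x+\ell}|\psi'|^2
\]
to $\psi=\zeta w$ and $\psi=kw'$, with $\ell$ a small fixed multiple of $1/|\zeta|$. For the second, let $\mathsf E(x)=\int_x^1\mathsf e$. On $(a,1)$ we have $2\mathsf E\,\Re\zeta=-2\mathsf j\le-\sqrt k\,\mathsf E'$. Thus $\mathsf E(x)\le e^{-2d(a,x)\Re\zeta}\mathsf E(a)$. Finally, $\mathsf E(a)\le\|f\|^2/(\Re\zeta)^2$ by the proof of (c) with $\kappa=0$. \qed

\end{document}
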